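# The optimal exponential rate of the rational empirical interpolation method, uniformly in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the rational empirical interpolation method (rEIM) of A. Li and Y. Li on $[\eta,1]$, $0<\eta\le 1/2$, with exact greedy searches over the closure of its dictionary. Let $\gamma\sim\pi^2/\log(16/\eta)$ be the Zolotarev exponent. We prove that the worst-case error after $n$ steps, over the unit ball of the variation norm, is at most $C(1+\gamma n)^5e^{-\gamma n}$ with an absolute constant $C$. No choice of $n$ shared poles gives less than $\frac14e^{-\gamma n}$. In geometric mean over the first $n$ steps, the algebraic prefactor is of order $1+\gamma n$, up to a squared logarithm. We also show that the Lebesgue constants are at most $Cn(1+\gamma n)$.

**Key words.** rational approximation, empirical interpolation method, complete pivoting, Zolotarev numbers, Lebesgue constant

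**MSC codes.** 41A20, 41A25, 65D15

## 1. Introduction

Many solvers for fractional diffusion replace a function of a symmetric positive definite operator by a short sum of resolvents. This requires scalar approximants

$$r_n(x)=\sum_{i=1}^n\frac{c_i}{x+b_i}\tag{1.1}$$

on a rescaled spectral interval $I=[\eta,1]$. When the fractional order or the time step varies, it pays to use the same poles for all target functions. Since $\eta\to0$ under mesh refinement, an error estimate should also be explicit in $\eta$.

Shared poles can be chosen a priori by solving Zolotarev's problem, see, e.g., [7, 8, 12]. A. Li and Y. Li [10] select them greedily instead. Their rEIM applies the empirical interpolation method [4] to the dictionary $\mathcal D=\{(\eta+b)/(x+b)\}_{b>0}$. Their main estimate [10, Theorem 2.3 and Corollary 2.4] is

$$\|f-\Pi_{n-1}f\|_{L^\infty(I)}\le C_\eta(1+L_{n-1})\Big(\prod_{k=1}^{n-1}(1+L_k)\Big)^{1/n}\|f\|_{\mathscr L_1(\mathcal D)}\,e^{-\beta\sqrt n}.\tag{1.2}$$

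Here $\beta>0$ is unspecified, $\|\cdot\|_{\mathscr L_1(\mathcal D)}$ is the variation norm, and $L_k$ is the Lebesgue constant of the interpolation operator $\Pi_k$. The general bound for $L_k$ is exponential, so (1.2) alone does not imply convergence.

Several later results bear on this question. A stabilized variant of empirical interpolation is analyzed in [15]. The unmodified rEIM is Gaussian elimination with complete pivoting, for which Gilles [9] bounds the smallest residual by a geometric mean of singular values. Combined with the singular value estimates of Beckermann and Townsend [5], this gives the error bound $4ne^{-\gamma(n-1)/2}$ within $n$ steps, which has half of the optimal exponent $\gamma$. For the fermionic kernel with cutoff $\Lambda$, a count of $O(\log\Lambda\log(1/\varepsilon))$ complete pivoting steps is reported in [1, section 4.1.1]. For a different greedy rule on a fixed pair of sets, optimality in the $n$th-root sense goes back to Bagby [3].

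In this paper we prove, for $0<\eta\le1/2$ and exact searches over the closure of $\mathcal D$, that

$$\|f-\Pi_nf\|_{L^\infty(I)}\le C(1+\gamma n)^5e^{-\gamma n}\|f\|_{\mathscr L_1(\mathcal D)},\qquad \gamma\ge\frac{\pi^2}{\log(16/\eta)}.\tag{1.3}$$

The estimate contains no Lebesgue constant, and the exponent $\gamma$ is optimal among all choices of shared poles. Moreover, $\eta$ and $n$ enter only through the product $\gamma n$. We also show that a prefactor is really present: on geometric average it is $1+\gamma n$, up to a squared logarithm and uniformly in $\eta$. Finally, we prove $L_n\le Cn(1+\gamma n)$. Slow growth of $L_n$ was observed numerically in [10].

Our main tool is Lemma 4.4. Reading the greedy inequalities backwards, with one reference point on each side of a fixed point, is an idea of Andrievskii and Nazarov [2] for polynomial Leja points. It was refined by Pouchol [13]. The new ingredient is the quantity (4.9), which absorbs a new pole at each step without loss, however long the interval is. For the averaged lower bound we smooth the $m$th potential at the next point and sum over $m$. We recall this device from recent work on Erdős's problem about polynomials with zeros on the unit circle [16]. For Leja points on the circle, whose structure is explicit, the analogous averages are computed in [11].

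Below, $C$ and all constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. In particular, they do not depend on $\eta$. Section 2 recalls the algorithm and states the results, section 3 gives applications, and section 4 contains the analysis.

## 2. The Rational Empirical Interpolation Method

Throughout, $I=[\eta,1]$ with $0<\eta\le1/2$, and

$$g(x,b)=\frac{\eta+b}{x+b},\qquad g(x,\infty)=1,\qquad \mathcal D=\{g(\cdot,b):0<b<\infty\}.$$

Let $B_1(\mathcal D)$ be the closed symmetric convex hull of $\mathcal D$ in $C(I)$. Its gauge is the variation norm $\|\cdot\|_{\mathscr L_1(\mathcal D)}$.

**Algorithm 2.1 (rEIM [10]).** Take compact sets $\Sigma\subset I$ and $\mathcal B\subset[0,\infty]$, and put $\Pi_0=0$. For $m=1,\dots,n$:

1. Choose $(x_m,b_m)\in\Sigma\times\mathcal B$ maximizing $|g(x,b)-(\Pi_{m-1}g(\cdot,b))(x)|$. Ties are broken arbitrarily.
2. Let $\Pi_mf$ be the element of ${\rm Span}\{g(\cdot,b_j)\}_{j\le m}$ that agrees with $f$ at $x_1,\dots,x_m$.

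We call the case $\Sigma=I$, $\mathcal B=[0,\infty]$ the *full rEIM*. This is the setting of (1.2), with the parameter range closed so that the maxima exist. Closing the range is necessary: the residual after one step is $\frac{(x-\eta)(b-b_1)}{(x+b)(x+b_1)}$, whose modulus has no maximum with $0<b<\infty$. The choice $b_j=\infty$ contributes a constant term to (1.1). Finite sets $\mathcal B\subset(0,\infty)$ are treated in Corollary 2.4.

### 2.1. Convergence Estimates of the rEIM

Let $\mathbf K(k)$ be the complete elliptic integral of the first kind with modulus $k$. Set

$$\gamma=\pi\frac{\mathbf K(\sqrt\eta)}{\mathbf K(\sqrt{1-\eta})},\qquad N=1+\gamma n,\qquad E_n=\max_{0\le b\le\infty}\|g(\cdot,b)-\Pi_ng(\cdot,b)\|_{L^\infty(I)}.$$

It is classical that $\pi^2/\log(16/\eta)\le\gamma\le\pi$, and that the left inequality is an asymptotic equality as $\eta\to0$ (cf. [5]).

**Theorem 2.1.** *For every $n\ge0$, the best constant in $\|f-\Pi_nf\|_{L^\infty(I)}\le c\,\|f\|_{\mathscr L_1(\mathcal D)}$ is $c=E_n$. The full rEIM satisfies*

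$$\tfrac14e^{-\gamma n}\le E_n\lesssim N^5e^{-\gamma n}.$$

*Proof.* The functional $f\mapsto\|f-\Pi_nf\|_{L^\infty(I)}$ is continuous, convex and even. It therefore has the same supremum on $B_1(\mathcal D)$ as on $\mathcal D$, namely $E_n$. The lower bound is Lemma 4.3, which holds for arbitrary shared poles. The upper bound is Theorem 4.5 applied to the kernel (4.1), for which $e_0=1$. ∎

The next theorem determines the prefactor on average. It implies, for each $\eta$, that the power $5$ cannot be replaced by any power below $1$.

**Theorem 2.2.** *For every $n\ge1$, the full rEIM satisfies*

$$\frac{N}{\log^2(2N)}\lesssim\Big(\prod_{m=0}^{n-1}E_me^{\gamma m}\Big)^{1/n}\lesssim N.$$

**Theorem 2.3.** *For the full rEIM, $L_n\le\|\Pi_n\|_{C(I)\to C(I)}\lesssim nN$.*

**Corollary 2.4.** *For each $n\ge1$ there are explicit sets $\Sigma\subset I$ and $\mathcal B\subset(0,\infty)$, each with $O(n\log(1/\eta))$ points, on which Algorithm 2.1 gives $E_n\lesssim N^5e^{-\gamma n}$. The same holds for all larger compact search sets.*

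**Remark 2.5.** A better entropy estimate would not give (1.3). The factor $e^{-\beta\sqrt n}$ in (1.2) comes from the entropy number $\varepsilon_n$, the least radius of $2^n$ balls covering $B_1(\mathcal D)$. Let $\mathbb G_k=(g(x_i,b_j))_{i,j\le k}$ be produced by the full rEIM. Sampling $B_1(\mathcal D)$ at $x_1,\dots,x_k$ gives a set of volume at least $2^k|\det\mathbb G_k|/k!$. The determinant is the product of the pivots, so $|\det\mathbb G_k|=E_0\cdots E_{k-1}$. Hence $\varepsilon_n\ge(4k)^{-1}2^{-n/k}e^{-\gamma k/2}$, and $k=\lceil\sqrt n\,\rceil$ gives $\varepsilon_n\ge e^{-C\sqrt n}$.

## 3. Applications

### 3.1. Number of Poles

Let $0<\varepsilon\le1/e$. By Theorem 2.1, the full rEIM has $E_n\le\varepsilon$ as soon as

$$n\ge\gamma^{-1}\Big(\log\frac1\varepsilon+5\log\log\frac1\varepsilon+C\Big).\tag{3.1}$$

By Lemma 4.3, any $n$ shared poles that achieve accuracy $\varepsilon$ on $B_1(\mathcal D)$ satisfy $n\ge\gamma^{-1}(\log\frac1\varepsilon-\log4)$. The ratio of the two counts tends to $1$ as $\varepsilon\to0$, uniformly in $\eta$.

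### 3.2. Fractional Order PDEs

Suppose $f(x)=\int_0^\infty(x+b)^{-1}d\mu(b)$ with $\mu\ge0$ and $f(\eta)<\infty$. Then $f=\int g(\cdot,b)(\eta+b)^{-1}d\mu(b)$, so $\|f\|_{\mathscr L_1(\mathcal D)}\le f(\eta)$. For a self-adjoint operator $\mathcal A$ with spectrum in $I$, the full rEIM thus gives

$$\|f(\mathcal A)-(\Pi_nf)(\mathcal A)\|\lesssim N^5e^{-\gamma n}f(\eta).$$

The functions $(x^s+k)^{-1}$ with $0<s<1$ and $k\ge0$ have this form [10, (4.3)]. One set of shifts of size (3.1) therefore serves all fractional orders and all implicit Euler step sizes.

## 4. Convergence Analysis

### 4.1. Geometry of the Dictionary

Define $\delta\in(0,1)$ by $\eta=4\delta/(1+\delta)^2$. Put $J=[\delta,1]$ and $\ell=\log(1/\delta)$, so that $\delta<0.18$ and $\ell>1$. The Möbius map

$$\phi(x)=\frac{(1+\delta)x-2\delta}{2-(1+\delta)x}$$

takes $I$ onto $J$ and $[-\infty,0]$ onto $-J$. Except in Lemma 4.3, we now write $x$ for $\phi(x)$ and $y$ for $-\phi(-b)$. Comparing the zero, the pole and the value at $x=\delta$ shows that $g$ becomes

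$$R_0(x,y)=\frac{(1+x)(\delta+y)}{(1+\delta)(x+y)}\asymp\min\{1,y/x\},\qquad x,y\in J.\tag{4.1}$$

Let $K'=\mathbf K(\sqrt{1-\delta^2})$. Landen's transformation gives $\gamma=2\pi\mathbf K(\delta)/K'$. Define

$$\theta(z)=\frac\pi{K'}\int_\delta^z\frac{d\zeta}{\sqrt{(\zeta^2-\delta^2)(1-\zeta^2)}}.$$

This function maps $J$ onto $[0,\pi]$, so $d\omega=d\theta/\pi$ is a probability measure on $J$. In the variable $t=\log z\in[-\ell,0]$ we have $d\omega=w(t)\,dt/K'$, where

$$w(t)=(1-e^{2t})^{-1/2}(1-e^{-2(t+\ell)})^{-1/2}\asymp d(t)^{-1/2},\qquad d(t)=\min\{1,-t,t+\ell\}.$$

We have $w\ge1$, $\int_{-\ell}^0(w-1)\,dt\lesssim1$ and $\mathbf K(\delta)=\pi/2+O(\delta^2)$. It follows that

$$K'\asymp\ell\asymp1/\gamma,\qquad \log(z/\delta)=\pi\theta(z)/\gamma+O(1).\tag{4.2}$$

The first lemma is a classical expansion on a ring domain. Write

$$\lambda_k=\tanh(k\gamma/2),\qquad\psi_k^\pm(x,y)=\cos k\theta(x)\pm\cos k\theta(y).$$

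**Lemma 4.1.** *For fixed $x',y'\in J$,*

$$\log\Big|\frac{(x-x')(y-y')}{(x+y')(y+x')}\Big|=-\gamma-\sum_{k\ge1}\frac{\lambda_k\psi_k^+(x,y)\psi_k^+(x',y')+\lambda_k^{-1}\psi_k^-(x,y)\psi_k^-(x',y')}{k}.$$

*The right side is the sum of a cosine series in $\theta(x)$ and one in $\theta(y)$, each convergent in $L^2(\omega)$.*

*Proof.* The Schwarz–Christoffel map $\theta$ takes the upper half-plane onto the rectangle $\{\alpha+is:0<\alpha<\pi,\ 0<s<\gamma\}$, and it sends $-y$ to $\theta(y)+i\gamma$. On this rectangle $\log|(z-x')/(z+y')|$ is harmonic. Its normal derivative vanishes except at two logarithmic singularities, $\theta(x')$ and $\theta(y')+i\gamma$. The function

$$s-\sum_{k\ge1}\frac{2\cos k\alpha}{k\sinh k\gamma}\Big(\cosh(k(\gamma-s))\cos k\theta(x')-\cosh(ks)\cos k\theta(y')\Big)$$

has the same singularities and the same boundary condition. By reflection, the difference extends to a doubly periodic harmonic function, so it is constant. Now subtract the values at $z=x$ and $z=-y$. ∎

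We measure closeness of points by

$$\kappa(a,z)=\frac{a+z}{|a-z|}=\coth\frac r2,\qquad r=|\log(a/z)|.$$

It satisfies $\max\{1,2/r\}\le\kappa\le1+2/r$.

**Lemma 4.2.** *Let $A\subset J$ be a nonempty set of at most $2n$ points, and let $D(z)=\max_{a\in A}\kappa(a,z)$. Then*

$$\int\log D\,d\omega\le\log N+C,\qquad\|\log D\|_{L^2(\omega)}\lesssim\log(2N).$$

*Proof.* Let $r(t)$ be the distance from $t$ to $\log A$. The set $\{r<s\}$ has length at most $4ns$, so $\int_{-\ell}^0r^{-3/4}dt\lesssim\ell(n/\ell)^{3/4}$. Also $\int_{-\ell}^0w^{3/2}dt\lesssim\ell$. Hölder's inequality and (4.2) give $\int(D/N)^{1/4}d\omega\lesssim1$. Both claims follow from $0\le\log D\le\log N+C(D/N)^{1/8}$. ∎

The lower bound is a standard Bernstein–Walsh argument, which we give in the original variables. It applies to the rEIM with $Q=\prod_{b_j<\infty}(x+b_j)$.

**Lemma 4.3.** *Let $Q$ be a complex polynomial of degree at most $n$ without zeros in $I$. Then*

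$$\sup_{b>0}\ \inf_{\deg P<n}\|g(\cdot,b)-P/Q\|_{L^\infty(I)}\ge\tfrac14e^{-\gamma n}.$$

*Proof.* Let $G$ be the Green function of $\widehat{\mathbb C}\setminus I$. List the zeros of $Q$ as $a_1,\dots,a_n$, filling the list with $\infty$ if necessary. Let $R=g(\cdot,b)-P/Q$, where $Q(-b)\ne0$. The maximum principle gives

$$\log|R(z)|\le\log\|R\|_{L^\infty(I)}+G(z,-b)+\sum_jG(z,a_j)-G(z,\infty).$$

The explicit Green function of an interval satisfies

$$\lim_{z\to-b}|z+b|e^{G(z,-b)}=\frac{4(\eta+b)(1+b)}{1-\eta},\qquad e^{G(-b,\infty)}=\frac{(\sqrt{1+b}+\sqrt{\eta+b})^2}{1-\eta}.$$

The residue of $R$ at $-b$ is $\eta+b$. Letting $z\to-b$, we obtain

$$\|R\|_{L^\infty(I)}\ge\tfrac14\exp\Big(-\sum_jG(-b,a_j)\Big).$$

The rectangle in Lemma 4.1 shows that the complement of $I\cup[-\infty,0]$ is conformal to $\{1<|\zeta|<e^\gamma\}$. Hence the Green equilibrium measure of $[-\infty,0]$, a probability measure without atoms, has Green potential at most $\gamma$ everywhere [14, section II.5]. Averaging with respect to it yields an admissible $b$ with $\sum_jG(-b,a_j)\le\gamma n$. ∎

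### 4.2. A Comparison Principle for Greedy Pivots

This subsection and the next allow arbitrary weights and search sets. Let $X,Y\subset J$ be nonempty and compact, and let

$$R_0(x,y)=\frac{u_0(x)v_0(y)}{x+y}$$

with $u_0,v_0$ real and continuous. Complete pivoting chooses a maximizer $(x_m,y_m)$ of $|R_{m-1}|$ on $X\times Y$ and sets

$$R_m(x,y)=R_{m-1}(x,y)-\frac{R_{m-1}(x,y_m)R_{m-1}(x_m,y)}{R_{m-1}(x_m,y_m)}.\tag{4.3}$$

Let $e_m=\max_{X\times Y}|R_m|$. The process stops if a residual vanishes, so we assume $e_{n-1}>0$.

The function $R_m(\cdot,y)$ vanishes at $x_1,\dots,x_m$ and differs from $R_0(\cdot,y)$ by a combination of the $R_0(\cdot,y_j)$, $j\le m$. For the kernel (4.1), this process is therefore Algorithm 2.1.

Induction gives the familiar Cauchy form of the residual:

$$R_m=\frac{u_m(x)v_m(y)}{x+y},\qquad u_m(x)=u_{m-1}(x)\frac{x-x_m}{x+y_m},\qquad v_m(y)=v_{m-1}(y)\frac{y-y_m}{y+x_m}.\tag{4.4}$$

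In particular, the term subtracted in (4.3) is a positive multiple of $R_{m-1}(x,y)$. Both terms have modulus at most $e_{m-1}$, so

$$e_m\le e_{m-1}.\tag{4.5}$$

The choice of pivot also implies

$$\frac{|u_{m-1}(\xi)|}{\xi+y_m}\le\frac{|u_{m-1}(x_m)|}{x_m+y_m}\qquad(\xi\in X).\tag{4.6}$$

**Lemma 4.4.** *Let $0\le k\le n$, $z\in J\setminus\{x_{k+1},\dots,x_n\}$ and $x\in X\setminus\{z\}$. Suppose $D\ge1$ and $\kappa(x_j,z)\le D$ for $k<j\le n$. Put $\sigma=\kappa(\delta,z)+\kappa(1,z)\in[2,\infty]$. Then*

$$\frac{|u_n(x)|}{|x-z|}\le2\Big(1+\frac{2D}\sigma\Big)\Big(\prod_{j=k+1}^n\frac{|z-x_j|}{z+y_j}\Big)\max_{\xi\in\{x,x_{k+1},\dots,x_n\}}\frac{|u_k(\xi)|}{|\xi-z|}.$$

*The same holds for $v_n$, with the roles of the two variables exchanged.*

*Proof.* We may assume $u_n(x)\ne0$. For $k\le m\le n$ define

$$F_m(\xi)=\frac{|u_m(\xi)|}{|\xi-z|}\prod_{j=k+1}^m\frac{z+y_j}{|z-x_j|},\qquad Z_m=\{x,x_{m+1},\dots,x_n\}.$$

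Then $F_m>0$ on $Z_m$. Divide all points by $z$, so that $z=1$.

Fix $m>k$, and write $p=x_m$, $y=y_m$ and

$$H(\xi)=F_{m-1}(\xi)\frac{1+y}{\xi+y}.\tag{4.7}$$

Note that $p\notin Z_m$, because $F_m(p)=0$. By (4.4) and (4.6),

$$F_m(\xi)=H(\xi)\frac{|\xi-p|}{|1-p|}\le H(p)\frac{|\xi-p|}{|\xi-1|}.\tag{4.8}$$

Let $a_m$ be the largest point of $Z_m$ below $1$, and $c_m$ the smallest point above $1$. If only one of them exists, let $M_m$ be the value of $F_m$ there. If both exist, set

$$M_m=\min_{i\in\mathbb Z}\big(F_m(a_m)a_m^i+F_m(c_m)c_m^i\big)\tag{4.9}$$

and

$$s_m=\kappa(a_m,1)+\kappa(c_m,1)=\frac{2(c_m-a_m)}{(1-a_m)(c_m-1)}.$$

We claim that

$$M_m\le M_{m-1}\ \text{ if only one exists},\qquad M_m\le\frac{s_{m-1}}{s_m}M_{m-1}\ \text{ if both exist}.\tag{4.10}$$

Replacing every point, including $y$, by its reciprocal preserves the two relations between $F_m$ and $F_{m-1}$ given by (4.7) and (4.8). It also preserves $M_m$ and $s_m$. We may therefore assume $p>1$.

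Suppose first that $Z_m\subset(1,\infty)$. Then (4.8) gives $F_m(c_m)\le H(\min\{c_m,p\})$. Since $H\le F_{m-1}$ to the right of $1$, we get $M_m\le M_{m-1}$.

Otherwise $a=a_m=a_{m-1}$ exists, and so does $c_{m-1}$. Put

$$T_i=H(a)a^i+H(c_{m-1})c_{m-1}^i,\qquad T=\min_{i\in\mathbb Z}T_i.$$

By (4.7),

$$M_{m-1}=\min_{i\in\mathbb Z}\frac{T_{i+1}+yT_i}{1+y}\ge T.$$

It remains to compare $M_m$ with $T$.

*Case 1: $c_{m-1}=c_m<p$.* At $\xi=a$ and $\xi=c_m$ we have $F_m(\xi)=H(\xi)\big(1-\frac{\xi-1}{p-1}\big)$. Take $i$ with $T_i=T$. Then

$$M_m\le T_i-\frac{T_{i+1}-T_i}{p-1}\le T.$$

Since $s_{m-1}=s_m$, this proves (4.10).

*Case 2: $c_{m-1}=p$.* The inequality (4.8) at $\xi=a$ reads $H(a)(1-a)\le H(p)(p-1)$, that is, $T_0\le T_1$. The sequence $(T_i)$ is convex, so it has a minimizer $i\le0$. Put $A=H(a)a^i$ and $P=H(p)p^i$, so that $A+P=T$. From $T_{i+1}\ge T_i$ we get $A(1-a)\le P(p-1)$, or equivalently

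$$A\le\frac{p-1}{p-a}T.\tag{4.11}$$

If $c_m$ does not exist, then $a^i\ge1$ gives

$$M_m=H(a)\frac{p-a}{p-1}\le A\frac{p-a}{p-1}\le T.$$

If $c=c_m$ exists, then $c>p$ and $c^i\le p^i$. By (4.8),

$$M_m\le A\frac{p-a}{p-1}+P\frac{c-p}{c-1}\le(1+\chi)T,\qquad\chi=\frac{(1-a)(c-p)}{(p-a)(c-1)}.$$

The second inequality holds because the coefficient of $A$ exceeds that of $P$, so the worst case is equality in (4.11). Finally,

$$1-\chi=\frac{(p-1)(c-a)}{(p-a)(c-1)}=\frac{s_m}{s_{m-1}},$$

and $1+\chi\le(1-\chi)^{-1}$. This proves (4.10) in all cases.

We have $M_n=F_n(x)$. Taking $i=0$ in (4.9) shows $M_k\le2\max_{Z_k}F_k$. If $Z_k$ lies on one side of $1$, then $M_n\le M_k$ and we are done. Otherwise let $m_0$ be the largest index for which $Z_{m_0}$ meets both sides. Telescoping (4.10) gives $M_n\le M_k\,s_k/s_{m_0}$.

Every point of $Z_k\setminus Z_{m_0}$ is one of $x_{k+1},\dots,x_n$, so $s_k\le s_{m_0}+2D$. Also $s_{m_0}\ge\sigma$, because $\kappa(\cdot,z)$ decreases away from $z$. Hence $s_k/s_{m_0}\le1+2D/\sigma$. ∎

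### 4.3. Convergence Rate of the Pivots

**Theorem 4.5.** *For all $X,Y,u_0,v_0$ as in section 4.2, complete pivoting satisfies*

$$e_n\lesssim N^5e^{-\gamma n}e_0.$$

*Proof.* Let $n\ge1$. Call $x_1,y_1,\dots,x_n,y_n$ the *nodes*, counted with multiplicity. For $z\in J$ different from all nodes, put

$$D(z)=\max_{a\ \rm node}\kappa(a,z),\qquad\beta_j(z)=\frac{(z-x_j)(z-y_j)}{(z+x_j)(z+y_j)},\qquad B_m=\beta_1\cdots\beta_m.$$

Let $1\le m\le n$. Apply Lemma 4.4, with $k=0$ and $m-1$ in place of $n$, to $u_{m-1}(x_m)$ and to $v_{m-1}(y_m)$. Multiply the two estimates and use $2(1+2D/\sigma)\le4D$. This gives

$$e_{m-1}\frac{z(x_m+y_m)}{|z-x_m||z-y_m|}\le16D^2|B_{m-1}|\,e_0\max_{i,j\le m}\frac{z(x_i+y_j)}{|z-x_i||z-y_j|}.$$

The maximum is at most $D^2$, since $z(x_i+y_j)\le(z+x_i)(z+y_j)$. The fraction on the left equals $(1-\beta_m)/(2|\beta_m|)$. Together with (4.5), this yields

$$(1-\beta_m(z))\,e_n\le32D(z)^4|B_m(z)|\,e_0\qquad(1\le m\le n).\tag{4.12}$$

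We now choose $m$ according to $z$. Call a node *far* if it lies outside $[z/(2N),2Nz]$, and put

$$\tau(z)=\sum_{a\ \rm far}\log\kappa(a,z)\le4\sum_{a\ \rm far}e^{-|\log(a/z)|}.\tag{4.13}$$

Let $m$ be the last index for which $x_m$ or $y_m$ is not far. Then $|\beta_m|\le\frac{2N-1}{2N+1}$, so $1-\beta_m\ge1/(2N)$. All later nodes are far, so $|B_m|\le e^\tau|B_n|$. Hence

$$e_n\le64N\,D(z)^4e^{\tau(z)}|B_n(z)|\,e_0.\tag{4.14}$$

If all nodes are far, then $e^\tau|B_n|=1$ and (4.14) follows from (4.5).

We may assume $e_n>0$. Take logarithms in (4.14) and integrate against $\omega$.

- Lemma 4.1 with $x=y=z$ gives $\int\log|B_n|\,d\omega=-\gamma n$.
- Lemma 4.2 gives $\int\log D\,d\omega\le\log N+C$.
- Each $t$-interval of length one has $\omega$-measure $O(\gamma)$, so (4.13) gives $\int\tau\,d\omega\lesssim\gamma n/N\le1$.

Therefore $\log(e_n/e_0)\le5\log N-\gamma n+C$. ∎

### 4.4. Lebesgue Constants and Finite Search Sets

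We return to the kernel (4.1) and keep the notation of the last proof.

**Lemma 4.6.** *For the full rEIM, each interval $[a,ea]\subset J$ contains $O(N)$ nodes. Consequently, for $z\in J$,*

$$\sum_{a\ \rm node}\frac{\sqrt{az}}{a+z}\lesssim N,\qquad\tau(z)\lesssim1.\tag{4.15}$$

*Proof.* Suppose the interval contains $\nu\ge1$ nodes. Choose $z$ in it at logarithmic distance at least $1/(2\nu+2)$ from these nodes and from the two ends. Then $D(z)\le4\nu+5$.

Let $m$ be the last index with a node in the interval. Each of the $\nu$ nodes has $1/\kappa\le\tanh\frac12<\frac12$. Thus $1-\beta_m\ge\frac12$ and $|B_m|\le2^{-\nu}$. Lemma 4.3 and (4.12) give

$$\tfrac14e^{-\gamma n}\le E_n\le64(4\nu+5)^42^{-\nu},$$

so $\nu\lesssim N$. Summing geometric series over such intervals proves (4.15). ∎

We use the Bernstein inequality for rational functions [6, section 7.1], transferred from $[-1,1]$ to $J$. Let $f=P/\prod_{j=1}^m(x+\zeta_j)$, with $P$ real, $\deg P\le m$ and $\zeta_j\in J$. The inequality states that

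$$|f'(x)|\le\frac{\|f\|_{L^\infty(J)}}{\sqrt{(x-\delta)(1-x)}}\sum_{j=1}^m\frac{\sqrt{(\zeta_j+\delta)(\zeta_j+1)}}{x+\zeta_j}.$$

Since $(x+\delta)(x+1)\le4x$ on $J$, in the variable $t=\log x$ this implies

$$\Big|\frac{df}{dt}\Big|\le w(t)\,\|f\|_{L^\infty(J)}\sum_{j=1}^m\frac{4\sqrt{x\zeta_j}}{x+\zeta_j}.\tag{4.16}$$

*Proof of Theorem 2.3.* The cardinal function $\varphi_k$ of $\Pi_n$ at $x_k$ is the multiple of $u_n(x)/(x-x_k)$ that equals $1$ at $x_k$. By (4.6), the function

$$\frac{|u_k(\xi)|}{|\xi-x_k|}=\frac{|u_{k-1}(\xi)|}{\xi+y_k}$$

is largest at $\xi=x_k$. Lemma 4.4 with $z=x_k$ therefore gives

$$\|\varphi_k\|_{L^\infty(J)}\le2+\frac4\sigma\max\Big\{1,\max_{k<j\le n}\kappa(x_j,x_k)\Big\}.$$

If $x_k$ is an end of $J$, then $\sigma=\infty$ and the bound is $2$. Otherwise put $d=d(\log x_k)$, so that $\sigma\ge1/d$. As in [13], we use a separation estimate that depends on the position of $x_k$.

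For $j>k$, the function $R_{j-1}(\cdot,y_j)$ vanishes at $x_k$ and has its largest modulus at $x_j$. Its poles are among $-y_1,\dots,-y_j$. By (4.15) and (4.16),

$$\Big|\int_{\log x_k}^{\log x_j}w\,dt\Big|\gtrsim\frac1N.$$

Let $r=|\log(x_j/x_k)|$. Either $r\ge d/2$, or $w\lesssim d^{-1/2}$ on the range of integration and hence $r\gtrsim\sqrt d/N$. In both cases

$$\kappa(x_j,x_k)/\sigma\le d(1+2/r)\lesssim N.$$

Thus $\|\varphi_k\|_{L^\infty(J)}\lesssim N$. Summing over $k$ finishes the proof. ∎

*Proof of Corollary 2.4.* Split $J$ into $\lceil2(n+1)K'\rceil$ intervals of equal length in the metric $w\,dt$. Let $X=Y$ be the set of their midpoints in that metric. These points are interior to $J$, so the corresponding $\mathcal B$ lies in $(0,\infty)$.

Every point of $J$ is within distance $1/(4n+4)$ of $X$, and every summand in (4.16) is at most $2$. Hence $\|f\|_{L^\infty(J)}\le2\max_X|f|$ for $f$ as in (4.16) with $m\le n+1$. This remains true for larger sets. Applying it to $R_n$ in each variable gives $E_n\le4e_n$, and Theorem 4.5 applies with $e_0\le1$. ∎

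### 4.5. The Average Prefactor

*Proof of Theorem 2.2.* If $\gamma n\le1$, the claim follows from Theorem 2.1. Assume $\gamma n>1$, so that $N\le2\gamma n$. Put

$$\Lambda=\log(2N),\qquad\Phi_m=\gamma m+\log|R_m/R_0|,\qquad S_k^\pm=\sum_{j=1}^n\psi_k^\pm(x_j,y_j).$$

We regard functions on $J$ as even $2\pi$-periodic functions of $\theta$.

*Step 1: the sums $S_k^\pm$ are small.* By (4.4) and Lemma 4.1,

$$\Phi_n(x,y)=\tfrac12\big(U(x)+U(y)\big)+W(x)-W(y),$$

where

$$U=-\sum_{k\ge1}\frac{2\lambda_kS_k^+}k\cos k\theta,\qquad W=-\sum_{k\ge1}\frac{S_k^-}{k\lambda_k}\cos k\theta.$$

Theorem 2.1 and (4.1) give

$$\Phi_n(x,y)\le C\Lambda+|\log(x/y)|.\tag{4.17}$$

In particular, $U\le C\Lambda$. On the other hand $U=\gamma n+\log|B_n|$. So (4.14), (4.15) and Lemma 4.3 give $U\ge-C\Lambda-4\log D$. By Lemma 4.2, $\|U\|_{L^2(\omega)}\lesssim\Lambda$.

Next apply (4.17) at $(x,y)$ and at $(y,x)$, and use (4.2). We obtain

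$$|W(\theta)-W(\theta')|\lesssim\Lambda+|\theta-\theta'|/\gamma+|U(\theta)|+|U(\theta')|.$$

Take the mean square of this inequality, with $\theta$ uniform over a period and $\theta'=\theta+\gamma\xi$ for an independent standard normal variable $\xi$. By Parseval's identity, the left side has mean square

$$\sum_k\Big(\frac{S_k^-}{k\lambda_k}\Big)^2\big(1-e^{-k^2\gamma^2/2}\big).$$

Since $1-e^{-k^2\gamma^2/2}\asymp\lambda_k^2$, the bounds on $U$ and $W$ together give

$$\sum_{k\ge1}\frac{\lambda_k^2(S_k^+)^2+(S_k^-)^2}{k^2}\lesssim\Lambda^2.\tag{4.18}$$

The cosine series of $\theta$ on $[0,\pi]$ and the Cauchy–Schwarz inequality now show that

$$\sum_{j=1}^n\big(\theta(x_j)-\theta(y_j)\big)=-\frac4\pi\sum_{k\ \rm odd}\frac{S_k^-}{k^2}=O(\Lambda).$$

By (4.2),

$$\Big|\sum_{j=1}^n\log(x_j/y_j)\Big|\lesssim n+\Lambda/\gamma\lesssim n.\tag{4.19}$$

*Step 2: the upper bound.* As in [9], we use that the product of the pivots is a determinant. Let $\mathbb M=\big(\sqrt{x_iy_j}/(x_i+y_j)\big)_{i,j\le n}$. By (4.1) and (4.19),

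$$\prod_{m<n}E_m=|\det(R_0(x_i,y_j))|\le4^n|\det\mathbb M|\prod_{j=1}^n\sqrt{y_j/x_j}\le C^n|\det\mathbb M|.$$

The row and column sums of $\mathbb M$ are $O(N)$ by (4.15), so $\|\mathbb M\|_2\lesssim N$. The matrix ${\rm diag}(x_i)\,\mathbb M+\mathbb M\,{\rm diag}(y_j)$ has rank one, and all $x_i,y_j$ lie in $J$. For such matrices, [5, Theorem 2.1 and Corollary 3.2] bound the $(k+1)$st singular value by $4e^{-\gamma k}\|\mathbb M\|_2$. Multiplying these bounds gives

$$\prod_{m<n}E_me^{\gamma m}\le(CN)^n.$$

*Step 3: the lower bound.* Put $h=\gamma\Lambda^2/(2N)\le\gamma$ and $\mu_k=e^{-k^2h^2/2}$. For all $x,y\in J$,

$$\log(E_me^{\gamma m})\ge\log R_0(x,y)+\Phi_m(x,y).$$

Average this inequality over independent normal perturbations of $\theta(x_{m+1})$ and $\theta(y_{m+1})$ with standard deviation $h$. Each $\psi_k^\pm$ averages to $\mu_k\psi_k^\pm(x_{m+1},y_{m+1})$. By (4.1), (4.2) and $h\le\gamma$, the term $\log R_0$ averages to $-\log^+(x_{m+1}/y_{m+1})+O(1)$.

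Now sum over $m<n$, using Lemma 4.1 and the identity $2\sum_{i<j}\alpha_i\alpha_j=(\sum_j\alpha_j)^2-\sum_j\alpha_j^2$. The result is

$$\begin{aligned}\sum_{m<n}\log(E_me^{\gamma m})\ge{}&\sum_{j=1}^n\Big(V(x_j,y_j)-\log^+\frac{x_j}{y_j}\Big)\\&-\sum_{k\ge1}\frac{\mu_k}{2k}\big(\lambda_k(S_k^+)^2+\lambda_k^{-1}(S_k^-)^2\big)-Cn,\end{aligned}\tag{4.20}$$

where

$$V=\sum_{k\ge1}\frac{\mu_k}{2k}\big(\lambda_k(\psi_k^+)^2+\lambda_k^{-1}(\psi_k^-)^2\big).$$

We have $k\mu_k/\lambda_k\le\mu_k(k+2/\gamma)\lesssim1/h$. By (4.18), the sum over $k$ in (4.20) is therefore $O(\Lambda^2/h)=O(n)$.

All terms of $V$ are nonnegative, and we keep two ranges of $k$. For $k\le1/\gamma$ we have $\mu_k/\lambda_k\ge2/(k\gamma)-k\gamma$. Since $\gamma^{-1}\sum_{k>1/\gamma}k^{-2}\lesssim1$, this range contributes at least

$$\frac1\gamma\sum_{k\ge1}\frac{(\psi_k^-)^2}{k^2}-C=\frac\pi{2\gamma}|\theta(x)-\theta(y)|-C\ge\frac12|\log(x/y)|-C.$$

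The equality is Parseval's identity for the sine series of the indicator function of the interval between $\theta(x)$ and $\theta(y)$.

For $1/\gamma<k\le1/h$ we have $\lambda_k^{-1}\ge\lambda_k\ge1-2e^{-k\gamma}$ and $\mu_k\ge1-k^2h^2/2$. This range contributes at least

$$\sum_{1/\gamma<k\le1/h}\frac{1+\frac12\cos2k\theta(x)+\frac12\cos2k\theta(y)}k-C\ge\log\frac\gamma h-C.$$

Here we used that $\sum k^{-1}\cos k\alpha\ge-C$ over any interval of positive integers. Indeed, for $|\alpha|\le\pi$ the terms with $k|\alpha|\le1$ are positive, and the remaining terms sum to $O(1)$ by partial summation.

Consequently,

$$V(x,y)-\log^+(x/y)\ge\log(\gamma/h)-\tfrac12\log(x/y)-C.$$

Inserting this into (4.20) and using (4.19), we conclude that

$$\sum_{m<n}\log(E_me^{\gamma m})\ge n\log(N/\Lambda^2)-Cn.\qquad∎$$

## 5. Concluding Remarks

For $\eta\le1/2$, the full rEIM attains the best exponential rate available to shared poles on $B_1(\mathcal D)$. The factor it loses is bounded by a power of $1+\gamma n$, with constants independent of the condition number $1/\eta$. Theorem 4.5 extends the upper bound to arbitrary weights and search sets, with the error measured on those sets.

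Some questions remain open. The best power of $1+\gamma n$ valid at every step lies between $1$ and $5$, and we have not determined it. We do not know whether the squared logarithm in Theorem 2.2 is needed. All results assume exact arithmetic.

## References

[1] N. Amsel et al., *Linear systems and eigenvalue problems: open questions from a Simons workshop*, arXiv:2602.05394.

[2] V. Andrievskii and F. Nazarov, *A simple upper bound for Lebesgue constants associated with Leja points on the real line*, arXiv:2111.04607.

[3] T. Bagby, *On interpolation by rational functions*, Duke Math. J., 36 (1969), pp. 95–104.

[4] M. Barrault, Y. Maday, N. C. Nguyen, and A. T. Patera, *An 'empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations*, C. R. Math. Acad. Sci. Paris, 339 (2004), pp. 667–672.

[5] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

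[6] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[7] T. Danczul, C. Hofreither, and J. Schöberl, *A unified rational Krylov method for elliptic and parabolic fractional diffusion problems*, arXiv:2103.13068.

[8] V. Druskin, L. Knizhnerman, and M. Zaslavsky, *Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts*, SIAM J. Sci. Comput., 31 (2009), pp. 3760–3780.

[9] M. A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863.

[10] A. Li and Y. Li, *A new rational approximation algorithm via the empirical interpolation method*, arXiv:2406.19339.

[11] A. López-García and D. A. Wagner, *Asymptotics of the energy of sections of greedy energy sequences on the unit circle, and some conjectures for general sequences*, arXiv:1502.00063.

[12] S. Massei and L. Robol, *Rational Krylov for Stieltjes matrix functions: convergence and pole selection*, arXiv:1908.02032.

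[13] C. Pouchol, *Lebesgue constants of Leja sequences: a universal lower bound and improved upper bounds on the real line*, arXiv:2607.01836.

[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[15] *A stabilized empirical interpolation method*, arXiv:2612.41339.

[16] T. F. Bloom (ed.), *Erdős Problem #119* and its discussion, erdosproblems.com/119.
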